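\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\E{\mathbb E}\def\R{\mathbb R}\def\rd{{\rm d}}
\def\bT{\overline T}\def\bU{\overline U}
\def\pf{\noindent{\bf Proof:}\ }
\def\eop{\quad$\blacksquare$\medskip}

\begin{document}

\title{Sharp entropy power inequalities for weighted R\'enyi entropy
with generalized Gaussian extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sharp lower bound for the power-weighted R\'enyi entropy of a
product of two independent positive random variables, or equivalently for the
exponentially weighted entropy of a sum. The orders $p,q>1$ of the factors and
$r$ of the product are tied by the relation $r'=p'+q'$ between H\"older
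conjugates. The product carries the weight parameter of the first factor, and
the two weight parameters obey one inequality, which is necessary up to its
borderline. Equality holds only for weighted generalized Gaussian densities,
and every shape $\alpha\in[0,\infty)$ occurs. The Shannon endpoint gives the
least output entropy of the additive exponential noise channel over integrable
inputs of given entropy. The same method yields a sharp R\'enyi form of the
Shannon--Stam inequality for certain Dirichlet averages of i.i.d.\ real random
variables.
\end{abstract}

\section{The weighted $p$-R\'enyi entropy of sums and products}

Gaussian laws are extremal in four classical results: the moment-entropy,
Fisher information and Cram\'er--Rao inequalities, and the entropy power
inequality (EPI) of Shannon and Stam \cite{St}. Lutwak, Yang and Zhang
\cite{LYZ} carried the first three over to R\'enyi entropy, where the extremals
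are the generalized Gaussians. Yasaei Sekeh \cite{YS} introduced the weighted
R\'enyi entropy power and studied weighted forms of the same three
inequalities. These results, like the recent extensions in \cite{IPT}, concern
one random variable (RV) at a time.

The fourth inequality has been harder to extend. R\'enyi EPIs with an extra
constant or exponent were given in \cite{BC,RS,BM}. The best dimension-free
constants are now known, and for $1<p<\infty$ they are not attained, see
\cite{DU}. Wang and Madiman \cite{WM} conjectured that generalized Gaussians
minimize the R\'enyi entropy of a sum, and this was disproved in \cite{JLPP}.
Johnson and Vignat \cite{JV} do have generalized Gaussians as equality cases,
but they modify the addition and use the Shannon relative entropy of a randomly
rescaled RV. For the weighted Shannon entropy, an EPI was obtained in
\cite{SYK} under conditions that depend on the summands.

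Here we show that the weighted entropy of \cite{YS} obeys a sharp EPI for the
ordinary product, or sum, of independent RVs. Let us fix the notation.

For $1<p\le\infty$ put $p'=p/(p-1)\in[1,\infty)$. The R\'enyi entropy of a RV
$X$ with probability density function (PDF) $f$ is $h_p(X)=-p'\log\|f\|_p$, and
$h_1=h$ is the Shannon entropy. For a weight function (WF) $\varphi\ge0$ and
$1<p<\infty$, the weighted R\'enyi entropy of \cite{YS} is
$$h^{\rm w}_{\varphi,p}(X)=\frac1{1-p}\log\int\varphi\,f^p\,\rd x .$$

\begin{defn}
For a positive RV $X$ with a PDF, a real $n>0$ and $1\le p\le\infty$, set
\begin{equation}
N_{n,p}(X)=\exp\big\{h_p(X^n)/n\big\}.
\end{equation}
\end{defn}

Then $N_{n,p}(tX)=tN_{n,p}(X)$ for $t>0$. For $1<p<\infty$ a change of
variables gives
\begin{equation}\label{weights}
\begin{gathered}
h_p(X^n)=h^{\rm w}_{\varphi,p}(X)=h^{\rm w}_{\psi,p}(-\log X),\\
\varphi(x)=(nx^{n-1})^{1-p},\qquad \psi(s)=(ne^{-ns})^{1-p}.
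\end{gathered}
\end{equation}
So $N_{n,p}^{\,n}$ is the weighted entropy power of \cite{YS} for a power WF,
and products with power WFs are the same as sums with exponential WFs.

Our main result, Theorem \ref{main}, gives the best constant and all equality
cases in
\begin{equation}\label{intro}
N_{n,r}(XY)\ge K\,N_{n,p}(X)\,N_{m,q}(Y)
\end{equation}
for independent $X,Y$, when $p,q>1$, $r'=p'+q'$ and $mr'>nq'$. No moment or
derivative appears in (\ref{intro}). Nevertheless the extremals are generalized
Gaussians, and the weights select their shape, $\alpha=(m-n)/p'$. In the
unweighted case one obtains the logarithmic densities with $\alpha=0$, which
occur in \cite{LYZ,YS} as an endpoint of the moment-entropy inequality.

The closest earlier result known to us is the sharp Young inequality
\cite{Be,BL}, in the entropic reading of \cite{DCT}. After an exponential tilt
it bounds $N_{cr',r}(XY)$ from below by a multiple of
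$N_{cp',p}(X)N_{cq',q}(Y)$, where $c>0$ and $1/r'=1/p'+1/q'$. There the order
increases, the ratios of the weight parameters are forced by the orders, and
the extremals are log-normal. In (\ref{intro}) the order decreases and $m/n$
ranges over a half-line.

The proofs start from an idea in Rioul's proof of the EPI \cite{Ri}, see also
Barthe \cite{Ba}: write each RV as a monotone image of the expected extremal,
and condition on a RV that is independent of the extremal output. We use it in
the following form.

\begin{lem}\label{transport}
Let $V$ have a PDF $v$ that is positive on an open interval $I$ and zero
elsewhere.

{\rm(a)} If $X$ has PDF $f$, there is a strictly increasing left-continuous map
$T$ on $I$ such that $T(V)$ has the law of $X$. Almost surely $0<T'(V)<\infty$
and $f(T(V))=v(V)/T'(V)$.

{\rm(b)} Let $\omega$ be independent of $V$ and $Z=\Phi(V,\omega)$, where $\Phi$
is measurable, strictly increasing in its first argument, and
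$J=\partial_1\Phi(V,\omega)>0$ a.s. Then $Z$ has a PDF $k$, and
\begin{equation}\label{cond}
\int k^r\le\E\big(v(V)/J\big)^{r-1}\quad(1<r<\infty),\qquad
\E\log\frac{k(Z)J}{v(V)}\le0 .
\end{equation}
Equality in the second bound implies that $Z$ is a.s.\ a function of $V$.
\end{lem}

\pf A strictly increasing function $\Phi$, continuous or not, has a finite
derivative on a set $D$ of full measure, and
$\int_{\Phi(A)}\psi=\int_A\psi(\Phi)\Phi'$ for Borel $A\subset D$ and
$\psi\ge0$. Hence $\Phi(V)$ has a PDF iff $\Phi'>0$ a.e., and the value of that
PDF at $\Phi(V)$ is then $v(V)/\Phi'(V)$. Applied to the quantile map, this
gives (a).

In (b), the conditional PDF $k_\omega$ of $Z$ satisfies $k_\omega(Z)=v(V)/J$,
and $k=\E k_\omega$. The two bounds are the Jensen and Gibbs inequalities.
Equality in the latter gives $k_\omega=k$ a.s., so $\Phi(\cdot,\omega)$ agrees
a.e.\ with the quantile map from $v$ to $k$. \eop

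\section{Generalized $p$-Gaussian densities with power weights}

Fix $\alpha\in\R$. For $0<x<1$ put
\begin{equation}
u(x)=\frac{1-x^\alpha}{\alpha}\quad(\alpha\ne0),\qquad
u(x)=-\log x\quad(\alpha=0).
\end{equation}
Then $u>0$, $u'(x)=-x^{\alpha-1}$, $x^\alpha=1-\alpha u(x)$, and
\begin{equation}\label{cocycle}
u(xy)=u(x)+x^\alpha u(y)=y^\alpha u(x)+u(y).
\end{equation}

\begin{defn}
A pair $(n,\sigma)$ is admissible if $n>0$, $1\le\sigma<\infty$ and
$n+\alpha\sigma>0$. For such a pair define the PDF
\begin{equation}
G_{n,\sigma}(x)=x^{n-1}u(x)^{\sigma-1}\big/C(n,\sigma),\qquad 0<x<1 .
\end{equation}
For $\alpha>0$, let $G_{n,\infty}$ be the PDF proportional to
$x^{n-1}e^{-x^\alpha}$ on $(0,\infty)$.
\end{defn}

Since $p'-1=1/(p-1)$, for $\alpha\ge0$ the PDF $G_{n,p'}$ is, up to dilation and
normalization, the generalized $p$-Gaussian of \cite{LYZ,YS} restricted to
$x>0$ and multiplied by $x^{n-1}$. Negative $\alpha$ continues this family.

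Let $\xi\sim G_{n,\sigma}$ with $(n,\sigma)$ admissible, and let $B$ be the Beta
function. We need the following values.

\begin{itemize}
\item The constant $C(n,\sigma)$ equals $\alpha^{-\sigma}B(n/\alpha,\sigma)$ if
$\alpha>0$, $n^{-\sigma}\Gamma(\sigma)$ if $\alpha=0$, and
$|\alpha|^{-\sigma}B(n/|\alpha|-\sigma+1,\sigma)$ if $\alpha<0$.

\item Integrating $(x^nu^\sigma)'$ over $(0,1)$ gives
$n\E u(\xi)=\sigma\E\xi^\alpha$. Therefore
\begin{equation}\label{moments}
\E u(\xi)=\frac{\sigma}{n+\alpha\sigma},\qquad
\E\xi^\alpha=\frac n{n+\alpha\sigma}.
\end{equation}

\item The PDF of $\xi^n$, evaluated at $\xi^n$, is
$u(\xi)^{\sigma-1}/(nC(n,\sigma))$. So the numbers
$\nu_{n,p}:=N_{n,p}(G_{n,p'})$, with the convention $1'=\infty$, are given by
\begin{equation}\label{nu}
\begin{aligned}
\nu_{n,p}^{\,n}&=nC(n,p')\,(\alpha+n/p')^{p'-1}&&(p>1),\\
\nu_{n,1}^{\,n}&=\Gamma(1+n/\alpha)\,e^{n/\alpha}&&(\alpha>0).
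\end{aligned}
\end{equation}
\end{itemize}

For a RV $R>0$ and $0<s<\infty$ write
$$\|R\|_{\xi,s}=\Big(\E[u(\xi)R^s]\big/\E u(\xi)\Big)^{1/s},$$
and let $\|R\|_{\xi,\infty}$ be the essential supremum. As long as it is finite,
this mean is strictly increasing in $s$ unless $R$ is constant.

The first lemma is a form of the classical rule for products of Beta RVs.

\begin{lem}\label{product}
Let $(n,\sigma)$ and $(m,\tau)$ be admissible, with $m=n+\alpha\sigma$. Let
$\xi\sim G_{n,\sigma}$ and $\eta\sim G_{m,\tau}$ be independent. Then
$\zeta=\xi\eta$ has PDF $G_{n,\sigma+\tau}$ and is independent of
$\omega=u(\eta)/u(\zeta)$. For fixed $\omega$, both $\xi$ and $\eta$ are smooth
increasing functions of $\zeta$, with
\begin{equation}\label{b}
\frac{\partial\log\xi}{\partial\log\zeta}=b:=\frac{u(\xi)}{u(\zeta)},\qquad
\frac{\partial\log\eta}{\partial\log\zeta}=1-b=\frac{\xi^\alpha u(\eta)}{u(\zeta)}.
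\end{equation}
\end{lem}

\pf The map $(x,y)\mapsto(z,t)=(xy,\,u(y)/u(xy))$ is a diffeomorphism of
$(0,1)^2$. We have $u(y)=tu(z)$, $u(x)=(1-t)u(z)y^{-\alpha}$ by
(\ref{cocycle}), and $\rd x\,\rd y=y^{-\alpha}u(z)\,\rd z\,\rd t$. The powers of
$y$ cancel, and
$$x^{n-1}u(x)^{\sigma-1}y^{m-1}u(y)^{\tau-1}\rd x\,\rd y
=z^{n-1}u(z)^{\sigma+\tau-1}\,t^{\tau-1}(1-t)^{\sigma-1}\rd z\,\rd t .$$
Differentiating $u(\eta)=\omega u(\zeta)$ gives (\ref{b}). \eop

The second is a Hardy-type inequality with no loss in the constant.

\begin{lem}\label{hardy}
Let $\xi\sim G_{n,\sigma}$ with $(n,\sigma)$ admissible, and let
$T:(0,1)\to(0,\infty)$ be increasing. Write $T'$ for $T'(\xi^n)$ and
$\bT=T(\xi^n)/\xi^n$. Then for $0<s<\infty$
\begin{equation}
\E\big[\xi^\alpha\,\bT^{-s}\big]\le\frac n\sigma\,\E\big[u(\xi)\,(T')^{-s}\big].
\end{equation}
If $T'$ is a.s.\ a constant $c>0$, equality holds only for $T(t)=ct$.
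\end{lem}

\pf We have $T(t)\ge\int_0^tT'$. By the Jensen inequality, $C(n,\sigma)$ times
the left side is at most
$$\int_0^1x^{\alpha-1}u(x)^{\sigma-1}\int_0^xT'(y^n)^{-s}\,ny^{n-1}\rd y\,\rd x .$$
Exchange the integrals and use
$\int_y^1x^{\alpha-1}u(x)^{\sigma-1}\rd x=u(y)^\sigma/\sigma$. If $T'=c$, then
$\bT\ge c$ and the right side equals $c^{-s}\E\xi^\alpha$, which gives the last
claim. \eop

The third is a comparison of hypergeometric means, cf.\ Carlson \cite{Ca}.

\begin{lem}\label{mobius}
Let $\alpha>0$, $\xi\sim G_{n,\sigma}$, $0<\kappa\le\sigma<\infty$ and
$\lambda>0$. Then
\begin{equation}
\E\big(1-\xi^\alpha+\lambda\xi^\alpha\big)^{-\kappa}
\le\lambda^{-\kappa n/(n+\alpha\sigma)} .
\end{equation}
\end{lem}

\pf The RV $\xi^\alpha$ is ${\rm Beta}(a,\sigma)$ with $a=n/\alpha$. The
substitution $t\mapsto\lambda t/(1-t+\lambda t)$ in the Beta integral gives
$\E(1-\xi^\alpha+\lambda\xi^\alpha)^{-(a+\sigma)}=\lambda^{-a}$. Since
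$\kappa<a+\sigma$, the Jensen inequality completes the proof. \eop

\section{Main sharp inequalities}

We call $X$ a dilate of a PDF if $tX$ has that PDF for some constant $t>0$.

\begin{thm}\label{main}
{\rm(The weighted R\'enyi EPI.)} Let $p,q\in(1,\infty]$ and $n,m>0$, and define
$r$ and $\alpha$ by
$$r'=p'+q',\qquad\alpha=(m-n)/p' .$$

{\rm(a)} Suppose $mr'>nq'$. If $X,Y$ are independent positive RVs with
$h_p(X^n)$ and $h_q(Y^m)$ finite, then
\begin{equation}\label{EPI}
\frac{N_{n,r}(XY)}{\nu_{n,r}}\ \ge\
\frac{N_{n,p}(X)}{\nu_{n,p}}\cdot\frac{N_{m,q}(Y)}{\nu_{m,q}} .
\end{equation}
Equality holds iff $X$ is a dilate of $G_{n,p'}$ and $Y$ is a dilate of
$G_{m,q'}$.

{\rm(b)} If $mr'<nq'$, there is no $K>0$ for which {\rm(\ref{intro})} holds for
all such $X,Y$.
\end{thm}

\pf (a) Put $\theta=n/m$. The assumption says that
$m+\alpha q'=n+\alpha r'>0$, so $(n,p')$, $(m,q')$ and $(n,r')$ are admissible.
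Take $\xi,\eta,\zeta,\omega,b$ from Lemma \ref{product} with $\sigma=p'$ and
$\tau=q'$. By Lemma \ref{transport}(a) we may assume that $X^n=T(\xi^n)$ and
$Y^m=U(\eta^m)$. We abbreviate
$$T'=T'(\xi^n),\quad\bT=\frac{T(\xi^n)}{\xi^n},\quad
U'=U'(\eta^m),\quad\bU=\frac{U(\eta^m)}{\eta^m},\quad\rho=\frac{U'}{\bU}.$$
For fixed $\omega$, the RV $(XY)^n=T(\xi^n)U(\eta^m)^\theta$ is a strictly
increasing function of $V=\zeta^n$. By (\ref{b}) its derivative is a.s.
\begin{equation}\label{J}
J=\bU^{\,\theta}\big(b\,T'+(1-b)\,\bT\rho\big)>0 .
\end{equation}
For $p<\infty$, the $(p-1)$-th power of the PDF of $\xi^n$ is proportional to
$u(\xi)$. For $p=\infty$ that PDF is constant. The same applies to $\eta^m$ and
$\zeta^n$, so Lemma \ref{transport} gives
\begin{equation}\label{three}
\begin{aligned}
h_p(X^n)&=h_p(\xi^n)-\log\|1/T'\|_{\xi,p-1},\\
h_q(Y^m)&=h_q(\eta^m)-\log\|1/U'\|_{\eta,q-1},\\
h_r\big((XY)^n\big)&\ge h_r(\zeta^n)-\log\|1/J\|_{\zeta,r-1}.
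\end{aligned}
\end{equation}
Thus (\ref{EPI}) will follow from
\begin{equation}\label{goal}
\|1/J\|_{\zeta,r-1}\le\|1/T'\|_{\xi,p-1}\,\|1/U'\|_{\eta,q-1}^{\theta}.
\end{equation}

We first record three consequences of Lemma \ref{hardy} and (\ref{moments}),
valid for $0<s<\infty$. For $T$ we have
\begin{equation}\label{H1}
\E\big[u(\xi)(T')^{-s}\big]=\frac{p'}m\|1/T'\|_{\xi,s}^s,\qquad
\E\big[\xi^\alpha\bT^{-s}\big]\le\theta\,\|1/T'\|_{\xi,s}^s .
\end{equation}
By (\ref{cocycle}), $\E u(\zeta)=p'/m+\theta\,\E u(\eta)$. Hence (\ref{b}),
(\ref{H1}) and independence give
\begin{equation}\label{H2}
\E\Big[u(\zeta)\big(b(T')^{-s}+(1-b)\bT^{-s}\big)\Big]
\le\E u(\zeta)\;\|1/T'\|_{\xi,s}^s .
\end{equation}
For $U$, since $\E u(\zeta)=(r'/q')\,\E u(\eta)$,
\begin{equation}\label{H3}
\begin{aligned}
\E\Big[\frac{p'}m\eta^\alpha\bU^{-s}+u(\eta)(U')^{-s}\Big]
&\le\Big(\frac{p'}{q'}+1\Big)\E\big[u(\eta)(U')^{-s}\big]\\
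&=\E u(\zeta)\;\|1/U'\|_{\eta,s}^s .
\end{aligned}
\end{equation}

\medskip\noindent{\bf Case 1:} $\alpha\le0$, that is, $\theta\ge1$. Put
$\varepsilon=r-1$. By (\ref{J}), (\ref{b}) and the convexity of
$t^{-\varepsilon}$,
$$u(\zeta)J^{-\varepsilon}\le
u(\xi)(T')^{-\varepsilon}\,\bU^{-\theta\varepsilon}
+\xi^\alpha\bT^{-\varepsilon}\,u(\eta)(U')^{-\varepsilon}\,
\bU^{-(\theta-1)\varepsilon}.$$
Take expectations, using independence and (\ref{H1}). The arithmetic-geometric
mean inequality gives
$$\theta\,(U')^{-\varepsilon}\,\bU^{-(\theta-1)\varepsilon}
\le(U')^{-\theta\varepsilon}+(\theta-1)\bU^{-\theta\varepsilon}.$$
Also $\theta-1=-\alpha p'/m$, so that $p'/m+(\theta-1)u(\eta)=(p'/m)\eta^\alpha$.
Therefore
$$\E\big[u(\zeta)J^{-\varepsilon}\big]\le\|1/T'\|_{\xi,\varepsilon}^\varepsilon\;
\E\Big[\frac{p'}m\eta^\alpha\bU^{-\theta\varepsilon}
+u(\eta)(U')^{-\theta\varepsilon}\Big],$$
and (\ref{H3}) yields
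$$\|1/J\|_{\zeta,\varepsilon}\le\|1/T'\|_{\xi,\varepsilon}\,
\|1/U'\|_{\eta,\theta\varepsilon}^{\theta}.$$
Here $\varepsilon<p-1$. Moreover $\theta q'<r'$ and $\theta\ge1$ imply
$\theta(q'-1)<r'-1$, that is, $\theta\varepsilon<q-1$. This proves (\ref{goal}).

If equality holds in (\ref{EPI}), every step is an equality. Both comparisons
of exponents were strict, so $T'$ and $U'$ are constant. By Lemma \ref{hardy},
$T$ and $U$ are then multiples of the identity.

\medskip\noindent{\bf Case 2:} $\alpha>0$, that is, $\theta<1$. The previous
estimate would now contain a positive power of $\bU$, which the entropy does not
control. We first separate the two maps. Set
$$M=\big(b(T')^{1-p}+(1-b)\bT^{\,1-p}\big)^{1/(1-p)},\qquad
L=\bU^{\,\theta}\big(b+(1-b)\rho^{1/p'}\big)^{p'},$$
with $M=\min(T',\bT)$ if $p=\infty$. The H\"older inequality on two points gives
$$b+(1-b)\rho^{1/p'}\le\big(bT'+(1-b)\bT\rho\big)^{1/p'}M^{-1/p'},$$
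so $J\ge ML$. The relation $r'=p'+q'$ reads $1/(r-1)=1/(p-1)+q'$. Hence, by the
H\"older inequality again,
\begin{equation}\label{split}
\|1/J\|_{\zeta,r-1}\le\|1/M\|_{\zeta,p-1}\;\|1/L\|_{\zeta,1/q'} .
\end{equation}
The first factor is at most $\|1/T'\|_{\xi,p-1}$. This follows from (\ref{H2})
if $p<\infty$, and from $\bT\ge\operatorname{ess\,inf}T'$ if $p=\infty$.

For the second factor put $\lambda=\rho^{1/p'}$ and $\kappa=p'/q'\le p'$. By
(\ref{b}) and (\ref{cocycle}),
$$b+(1-b)\lambda=\frac{\eta^\alpha u(\xi)}{u(\zeta)}\cdot1
+\frac{u(\eta)}{u(\zeta)}\cdot\big(1-\xi^\alpha+\lambda\xi^\alpha\big),$$
and the two coefficients add up to one. The convexity of $t^{-\kappa}$ gives
$$u(\zeta)L^{-1/q'}\le\bU^{-\theta/q'}\Big[\eta^\alpha u(\xi)
+u(\eta)\big(1-\xi^\alpha+\lambda\xi^\alpha\big)^{-\kappa}\Big].$$
Both $\lambda$ and $\bU$ depend on $\eta$ only. Integrate over $\xi$ using
(\ref{moments}) and Lemma \ref{mobius}. Since
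$\bU^{-\theta/q'}\lambda^{-\theta\kappa}=(U')^{-\theta/q'}$, we obtain
$$\E\big[u(\zeta)L^{-1/q'}\big]\le
\E\Big[\frac{p'}m\eta^\alpha\bU^{-\theta/q'}+u(\eta)(U')^{-\theta/q'}\Big].$$
By (\ref{H3}), $\|1/L\|_{\zeta,1/q'}\le\|1/U'\|_{\eta,\theta/q'}^\theta$.
Finally $\theta/q'<1/q'<q-1$, so (\ref{split}) gives (\ref{goal}).

If equality holds in (\ref{EPI}), then $U'$ is a constant $c$, and $U(t)=ct$ by
Lemma \ref{hardy}. Then $J=c^\theta(bT'+(1-b)\bT)$. Convexity and (\ref{H2})
give $\|1/J\|_{\zeta,r-1}\le c^{-\theta}\|1/T'\|_{\xi,r-1}$. As $r<p$, it
follows that $T'$ is constant, and by Lemma \ref{hardy} $T$ is a multiple of the
identity.

\medskip
In both cases, dilates of $G_{n,p'}$ and $G_{m,q'}$ give equality by Lemma
\ref{product}.

(b) Fix independent $X$ and $Y_0$ with finite entropies. Let $g$ and $k$ be the
PDFs of $Y_0^m$ and $(XY_0)^n$. Let $Y$ be $Y_0$ times an independent factor
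that equals $\delta^{q'/m}$ with probability $\delta$, and $1$ otherwise. The
PDF of $Y^m$ has $L^q$ norm at most $2\|g\|_q$, so $N_{m,q}(Y)$ stays away from
zero. The PDF of $(XY)^n$ has $L^r$ norm at least
$\delta^{1-nq'/(mr')}\|k\|_r$, so $N_{n,r}(XY)\to0$ as $\delta\to0$. \eop

The case $n=m=1$ is particularly simple. Put $A_p=\Gamma(p'+1)/(p')^{p'}$.

\begin{cor}\label{zero}
Let $1<p,q<\infty$ and $r'=p'+q'$. Let $X,Y$ be independent real RVs with PDFs
$f,g$.

{\rm(a)} With the WFs $\psi_p(s)=e^{(p-1)s}$, and for finite entropies on the
right,
\begin{equation}
h^{\rm w}_{\psi_r,r}(X+Y)\ge h^{\rm w}_{\psi_p,p}(X)+h^{\rm w}_{\psi_q,q}(Y)
+\log\frac{A_r}{A_pA_q}.
\end{equation}
Equality holds iff $X,Y$ are translates of Gamma RVs with rate $1$ and shapes
$p'$, $q'$.

{\rm(b)} Without weights,
\begin{equation}
h_r(XY)\ge h_p(X)+h_q(Y)+\log\frac{A_r}{2A_pA_q}.
\end{equation}
Equality holds for $f\propto(-\log|x|)_+^{1/(p-1)}$ and
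$g\propto(-\log|x|)_+^{1/(q-1)}$.
\end{cor}

\pf For (a), apply Theorem \ref{main} to $e^{-X}$ and $e^{-Y}$, and use
(\ref{weights}) and (\ref{nu}).

For (b), let $K=A_r/(A_pA_q)$, and let $f_\pm$, $g_\pm$ be the restrictions of
$f,g$ to the two half-lines. Put
$$a_\pm=\|f_\pm\|_1^{q'/r'}\|f_\pm\|_p^{p'/r'},\qquad
c_\pm=\|g_\pm\|_1^{p'/r'}\|g_\pm\|_q^{q'/r'} .$$
By Theorem \ref{main}, the signs $i,j$ contribute to the PDF $k$ of $XY$ a term
of $L^r$ norm at most $K^{-1/r'}a_ic_j$. The Minkowski and H\"older inequalities
give
$$K^{1/r'}\|k\|_r\le(a_+^r+a_-^r)^{1/r}(c_++c_-)
\le2^{1/r'}\|f\|_p^{p'/r'}\|g\|_q^{q'/r'} .$$
For the equality case, note that an independent symmetric sign adds $\log2$ to
each of the three entropies. \eop

The choice $\alpha=2$ compares a spherically symmetric law with its marginals.

\begin{cor}
Let $1<q<\infty$, let $n,m$ be integers with $1\le n\le m-2$, and put
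$r'=q'+(m-n)/2$. Let $\mathbf Y$ be spherically symmetric in $\R^m$ with
$h_q(\mathbf Y)$ finite, and let $\mathbf Z$ consist of its first $n$
coordinates. Among all such $\mathbf Y$, the quantity
$$h_r(\mathbf Z)/n-h_q(\mathbf Y)/m$$
is smallest exactly for the dilates of the PDF proportional to
$(1-|\mathbf y|^2)_+^{1/(q-1)}$.
\end{cor}

\pf We have $|\mathbf Z|=\xi|\mathbf Y|$, where $\xi$ is independent of
$|\mathbf Y|$ and $\xi^2\sim{\rm Beta}(n/2,(m-n)/2)$. Thus $\xi\sim G_{n,p'}$
with $\alpha=2$ and $p'=(m-n)/2$. The differences
$h_q(\mathbf Y)-h_q(|\mathbf Y|^m)$ and $h_r(\mathbf Z)-h_r(|\mathbf Z|^n)$ are
constants. Apply Theorem \ref{main}. \eop

The choice $\alpha=1$ gives a sharp weighted Fisher information inequality with
any number of derivatives, for multiply monotone PDFs.

\begin{cor}
Let $j\ge1$ be an integer, $1<q<\infty$ and $r'=q'+j$. Consider the PDFs on
$(0,\infty)$ of the form $f(z)=\int_z^\infty(y-z)^{j-1}g(y)\,\rd y/(j-1)!$ with
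$g\ge0$ and $\int y^jg^q<\infty$, so that $g=|f^{(j)}|$. Among them,
$$e^{h_r(f)}\Big(\int_0^\infty y^j\,|f^{(j)}(y)|^q\,\rd y\Big)^{1/((j+1)(q-1))}$$
is smallest exactly for the dilates of the PDF proportional to
$(1-z)_+^{1/(r-1)}$.
\end{cor}

\pf The function $f$ is the PDF of $\xi Y$, where $\xi\sim{\rm Beta}(1,j)$ and
the independent RV $Y$ has PDF $y^jg(y)/j!$. Apply Theorem \ref{main} with
$n=1$, $m=j+1$ and $p'=j$. \eop

Next we treat the endpoint $q=r=1$.

\begin{thm}\label{shannon}
{\rm(The Shannon endpoint.)} Let $1<p\le\infty$, $m>n>0$ and $\alpha=(m-n)/p'$.
Let $X,Y$ be independent positive RVs such that $h_p(X^n)$, $h(Y^m)$ and
$\E|\log Y|$ are finite. Then {\rm(\ref{EPI})} holds with $q=r=1$. Equality
holds iff $X$ is a dilate of $G_{n,p'}$ and $Y$ is a dilate of $G_{m,\infty}$.
\end{thm}

\pf Take independent $\xi\sim G_{n,p'}$ and $\eta\sim G_{m,\infty}$. Then
$\xi^\alpha$ is ${\rm Beta}(n/\alpha,p')$ and $\eta^\alpha$ is Gamma with shape
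$n/\alpha+p'$. Hence $\zeta=\xi\eta$ has PDF $G_{n,\infty}$ and is independent
of $\omega=\eta^\alpha-\zeta^\alpha$. For fixed $\omega$ we have
$\partial\log\eta/\partial\log\zeta=\xi^\alpha$.

Define $T$, $U$ and $\rho$ as before, with $U$ now acting on $(0,\infty)$. Then
(\ref{J}) holds with $b=1-\xi^\alpha=\alpha u(\xi)$. By the concavity of the
logarithm,
$$\log J\ge\big[\theta\log\bU+\xi^\alpha\log\rho\big]
+\big[b\log T'+(1-b)\log\bT\,\big].$$
The assumptions make $\log U'$ and $\log\bU$ integrable. Since
$\E\xi^\alpha=\theta$, the first bracket has expectation
$\theta\,\E\log U'=\theta\,(h(Y^m)-h(\eta^m))$. For the second, fix $0<s<p-1$.
The Jensen inequality, (\ref{H1}) and $\alpha p'/m+\theta=1$ give
\begin{align*}
-\E\big[b\log T'+(1-b)\log\bT\,\big]
&\le\frac1s\log\E\big[\alpha u(\xi)(T')^{-s}+\xi^\alpha\bT^{-s}\big]\\
&\le\log\|1/T'\|_{\xi,s}\le\log\|1/T'\|_{\xi,p-1}.
\end{align*}
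By (\ref{cond}), $h((XY)^n)$ is well defined and at least
$h(\zeta^n)+\E\log J$. With the first line of (\ref{three}), this proves the
inequality.

If equality holds, then $T'$ is constant, and $T$ is a multiple of the identity
by Lemma \ref{hardy}. By Lemma \ref{transport}(b), $\bU$ is then a.s.\ a function
of $\zeta$. It is also a function of $\eta$, which given $\zeta$ has a positive
PDF on $(\zeta,\infty)$. So $\bU$ is constant. The converse follows from
$\zeta\sim G_{n,\infty}$. \eop

At order one the exponential WFs contribute only means, and these cancel. This
determines the least output entropy of the additive exponential noise channel
\cite{Ve}. The corresponding results for Gaussian and binary noise are the EPI
and the theorem of Wyner and Ziv \cite{WZ}.

Let $\gamma_a$ be a Gamma RV with shape $a$ and rate $1$, and put
$$H(a)=h(\log\gamma_a)=\log\Gamma(a)+a-a\,\Gamma'(a)/\Gamma(a).$$
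The function $\log a+H(a+1)$ is continuous and tends to $-\infty$ at $0$ and to
$+\infty$ at $\infty$, so it takes every real value.

\begin{cor}
Let $\mathbf S$ be a random vector in $\R^d$ with $\E|\mathbf S|$ and
$h(\mathbf S)$ finite. Let $\mathbf E$ be independent of $\mathbf S$, with
i.i.d.\ standard exponential coordinates. Choose $a>0$ with
$h(\mathbf S)/d=\log a+H(a+1)$. Then
\begin{equation}
h(\mathbf S+\mathbf E)/d\ge\log a+H(a).
\end{equation}
Equality holds when the coordinates of $\mathbf S$ are independent copies of
$-a\log\gamma_{a+1}$. For $d=1$ it holds only for translates of this RV.
\end{cor}

\pf Let $S$ be a real RV with finite mean and entropy, and $E$ an independent
standard exponential RV. Apply Theorem \ref{shannon} with $p=\infty$, $n=1$,
$m=1+1/a$, $X=e^{-E}$ and $Y=e^{-S}$. Since $h(e^{-mS})=h(S)+\log m-m\E S$, the
result reads
\begin{equation}\label{line}
h(S+E)-\log a-H(a)\ge\frac a{a+1}\big[h(S)-\log a-H(a+1)\big],
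\end{equation}
with equality exactly for translates of $-a\log\gamma_{a+1}$. This settles
$d=1$. In general, the chain rule and conditioning give
$$h(\mathbf S+\mathbf E)\ge\sum_{i=1}^dh(S_i+E_i\mid S_1,\dots,S_{i-1}).$$
Almost every conditional law of $S_i$ has finite mean and entropy. Apply
(\ref{line}) to these laws, average, and sum over $i$. \eop

Finally, the method applies to unweighted entropies of averages when the
coefficients are random. Put $c(\sigma)=B(1/2,\sigma)(1+1/(2\sigma))^{\sigma-1}$.
Then $\log c(p')$ is the $p$-th R\'enyi entropy of the PDF on $(-1,1)$
proportional to $(1-x^2)^{p'-1}$. The next theorem is proved in the Appendix.

\begin{thm}\label{dirichlet}
{\rm(A R\'enyi form of the Shannon--Stam inequality.)} Let $1<p\le\infty$, let
$\ell\ge2$ be an integer and $r'=\ell p'$. Let $X_1,\dots,X_\ell$ be i.i.d.\
real RVs with $h_p(X_1)$ finite. Let $(D_1,\dots,D_\ell)$ be an independent
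Dirichlet vector with all parameters equal to $2p'$. Then
\begin{equation}\label{SS}
h_r\Big(\sum_{i=1}^\ell D_iX_i\Big)\ge h_p(X_1)+\log\frac{c(r')}{c(p')} .
\end{equation}
Equality holds iff an affine image of $X_1$ has PDF proportional to
$(1-x^2)^{p'-1}$ on $(-1,1)$.
\end{thm}

\begin{rem}\rm
Let $X_1$ have a bounded PDF and finite variance, and let $p\downarrow1$. Then
$D_i\to1/\ell$ in probability and $c(r')/c(p')\to\ell^{-1/2}$. Also $h\ge h_r$,
and $h$ is upper semicontinuous under weak convergence with bounded second
moments. So (\ref{SS}) yields $h(\ell^{-1/2}\sum X_i)\ge h(X_1)$, the classical
EPI for i.i.d.\ summands.
\end{rem}

\begin{rem}\rm
We do not treat orders below one, the borderline $mr'=nq'$ in Theorem
\ref{main}, or summands in Theorem \ref{dirichlet} that are vectors or have
different laws. The problem of \cite{WM,JLPP}, with plain sums, no weights and
a single order, is a different one and is not addressed here.
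\end{rem}

\section*{Appendix}

{\bf Proof of Theorem \ref{dirichlet}:} We use the standard Gamma representation
of randomly weighted averages of Beta RVs, cf.\ \cite{JK}. Let $P_i,Q_i$,
$1\le i\le\ell$, be i.i.d.\ Gamma RVs with shape $p'$, and let $P$ and $Q$ be
their respective sums. Put
$$\xi_i=\frac{P_i}{P_i+Q_i},\qquad D_i=\frac{P_i+Q_i}{P+Q},\qquad
\zeta=\sum_iD_i\xi_i=\frac P{P+Q}.$$
The $\xi_i$ are i.i.d.\ ${\rm Beta}(p',p')$ and independent of $(D_i)$, which
has the required law. The RV $\zeta$ is ${\rm Beta}(r',r')$ and independent of
$\omega=(P_i/P,\,Q_i/Q)_{i\le\ell}$. In particular the stated laws give equality.

From $D_i\xi_i=\zeta P_i/P$ and $D_i(1-\xi_i)=(1-\zeta)Q_i/Q$ we find, for fixed
$\omega$,
$$\zeta(1-\zeta)\frac{\partial\xi_i}{\partial\zeta}=\xi_i(1-\xi_i),\qquad
\zeta(1-\zeta)\frac{\partial D_i}{\partial\zeta}=D_i(\xi_i-\zeta).$$
Write $X_i=T(\xi_i)$ as in Lemma \ref{transport}(a), with the same $T$ for all
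$i$, and put $Z=\sum D_iT(\xi_i)$. Since $\sum D_i(\xi_i-\zeta)=0$, the
derivative $J=\partial Z/\partial\zeta$ satisfies a.s.
$$\zeta(1-\zeta)J=\sum_iD_i\Big[\xi_i(1-\xi_i)T'(\xi_i)
+(\xi_i-\zeta)\big(T(\xi_i)-T(\zeta)\big)\Big]>0 .$$
As a function of $\zeta$, $Z$ is left-continuous and locally of bounded
variation, and the singular part of its derivative is non-negative. So it is
strictly increasing, and Lemma \ref{transport}(b) applies.

For Borel $\psi\ge0$ on $(0,1)$ define
$$\Lambda(\psi)=\sum_iD_i\Big[\xi_i(1-\xi_i)\psi(\xi_i)
+(\xi_i-\zeta)\int_\zeta^{\xi_i}\psi\Big].$$
This is integration against a random positive measure of mass
$\Lambda(1)=\zeta(1-\zeta)$, and $\zeta(1-\zeta)J\ge\Lambda(T')$. By the Jensen
inequality,
\begin{equation}\tag{A.1}\label{A1}
\zeta(1-\zeta)J^{1-r}\le\Lambda\big((T')^{1-r}\big).
\end{equation}

We now compute $\E\Lambda(\psi)$. Let $\psi$ be bounded, with primitive $\Psi$.
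The second terms in $\Lambda(\psi)$ add up to
$\sum D_i(\xi_i-\zeta)\Psi(\xi_i)$. Independence and an integration by parts give
\begin{align*}
\E\big[\xi_i-\zeta\mid\xi_i,D_1,\dots,D_\ell\big]&=(1-D_i)(\xi_i-\tfrac12),\\
2p'\,\E\big[(\xi_i-\tfrac12)\Psi(\xi_i)\big]&=\E\big[\xi_i(1-\xi_i)\psi(\xi_i)\big].
\end{align*}
So $\E\Lambda(\psi)$ is a fixed multiple of $\E[\xi_1(1-\xi_1)\psi(\xi_1)]$, and
$\psi=1$ identifies the multiple. By monotone convergence this extends to all
$\psi\ge0$. Taking expectations in (\ref{A1}),
\begin{equation}\tag{A.2}\label{A2}
\frac{\E[\zeta(1-\zeta)J^{1-r}]}{\E[\zeta(1-\zeta)]}\le
\frac{\E[\xi_1(1-\xi_1)T'(\xi_1)^{1-r}]}{\E[\xi_1(1-\xi_1)]}.
\end{equation}

Let $\mu_s$ be the power mean of order $s$ of $1/T'(\xi_1)$ with the weight
$\xi_1(1-\xi_1)$. Since $r<p$, Lemma \ref{transport} and (\ref{A2}) give
$$h_r(Z)-h_r(\zeta)\ge-\log\mu_{r-1}\ge-\log\mu_{p-1}=h_p(X_1)-h_p(\xi_1),$$
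which is (\ref{SS}).

If equality holds, $T'$ is a.e.\ a constant $t_0$. Then $J\ge t_0$, and equality
in (\ref{A2}) forces $J=t_0$ a.s. Hence $T(\xi_1)-T(\zeta)=t_0(\xi_1-\zeta)$
a.s. The pair $(\xi_1,\zeta)$ has a positive PDF on $(0,1)^2$, so $T$ is
affine. \eop

\end{document}
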